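# Approximating the Multiple Knapsack Problem With Any Number of Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *multiple knapsack problem with color constraints (MKCP)*, every item has a color and every knapsack has a limit on the number of distinct colors it may hold. A polynomial time approximation scheme has been known since 2001 when the number of colors is fixed. We give a deterministic scheme for any number of colors, with arbitrary profits, weights, capacities and knapsack-dependent color limits. Assignment restrictions are allowed, provided that the knapsacks have a fixed number of distinct lists of admissible items.

Two lower bounds accompany the scheme, both with two colors allowed per knapsack. Under the Gap Exponential Time Hypothesis, the problem with arbitrary profits has no scheme with running time $f(\varepsilon)|I|^{o(1/\varepsilon)}$, even without assignment restrictions. If the number of lists is unbounded, there is no scheme at all unless P = NP, even when the lists are nested and profits equal weights.

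**Key Words:** multiple knapsack problem; color constraints; class-constrained packing; approximation scheme; basic solutions.

## 1 Introduction

This paper determines how closely MKCP can be approximated when the number of colors is part of the input. The task is to pack a most profitable set of items into knapsacks so that knapsack $j$ receives weight at most $W_j$ and items of at most $K_j$ colors. Each knapsack may also come with a list of the items admissible for it.

Dawande and Kalagnanam [3] introduced the problem as a model of surplus inventory matching in a steel plant (see also [15]). Items are orders and knapsacks are leftover slabs. The color of an order is its route through the finishing line. Separating two routes on a slab takes a cut, and allowing one cut gives $K_j=2$. The lists express requirements on quality, width and thickness. The report [3] develops valid inequalities and examines basic solutions of the linear programming relaxation, with a view to computing good packings. It does not address how close to optimal an efficient algorithm can come.

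Without colors or lists, that question is settled. Chekuri and Khanna [2] gave a polynomial time approximation scheme (PTAS). Jansen [13] gave an efficient one (EPTAS), with running time $f(\varepsilon)|I|^{O(1)}$ on inputs of length $|I|$. With colors and without lists, the problem is also called *class-constrained multiple knapsack*. The closest earlier work is that of Shachnai and Tamir [18], who obtained a PTAS for a fixed number of colors and a fully polynomial scheme for a single knapsack.

For an unbounded number of colors, schemes are known for identical knapsacks when the items have unit size [11], or when every item has its own color [5]. Jansen, Lassota and Maack [14] handle any number of colors in makespan scheduling on identical machines, where it is the capacity that is approximated. The bin packing version has no asymptotic PTAS [6]. For MKCP itself, the best guarantee we know of is essentially $1-1/e$, obtained by using the single knapsack scheme in the framework of Fleischer et al. [10].

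We show that MKCP has a PTAS whenever the number of distinct lists is fixed. Nothing is assumed about the number of colors or knapsacks, the capacities, or the limits $K_j$. In particular, class-constrained multiple knapsack has a PTAS in full generality. We also show that, under standard hypotheses, the scheme cannot be made efficient for general profits and the assumption on the lists cannot be dropped.

The method of [2] guesses how many items of each of $O(\log n)$ profit classes are packed. This cannot be done separately for each of many colors. Instead, we let every color choose how to group its items and every knapsack choose how to divide its capacity, and we link these choices in a linear program. Only $O(\log n)$ linking constraints need to be preserved, so a basic solution leaves only $O(\log n)$ colors and knapsacks undecided. These can be discarded if each is worth a small multiple of $\mathrm{OPT}/\log n$. The main work concerns the colors and knapsacks that are worth more. Valuable colors turn out to need no discrete choice in the linear program. There are only $O(\log n)$ valuable knapsacks, and we show that their contents can be described with $O(\log n)$ bits.

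Several tools are borrowed. These are the guessing technique of [2], linear grouping [9] and its fractional form [7], disjunctive formulations [1], and the rounding of Shmoys and Tardos [19]. Grouping items by color before packing the groups also appears in [14].

Section 2 gives the formulation and notation. Section 3 describes the structure of near-optimal solutions. Section 4 sets up the linear program, and Section 5 rounds it and proves the main theorem. Section 6 extends the scheme to width and thickness restrictions with bounded tolerances. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Formulation and Notation

There are $n\ge2$ items and $m$ knapsacks. Item $i$ has weight $w_i$, profit $p_i$ and color $c(i)$. Knapsack $j$ has capacity $W_j$, color limit $K_j\le n$ and list $N_j$. All numbers are positive integers. The problem is

$$\text{Max}\quad \sum_{j}\sum_{i\in N_j}p_ix_{ij}$$

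subject to

$$
\begin{array}{ll}
\sum_{i\in N_j}w_ix_{ij}\le W_j,\qquad \sum_c y_j^c\le K_j & 1\le j\le m\\
\sum_{j:\,i\in N_j}x_{ij}\le 1 & 1\le i\le n\\
x_{ij}\le y_j^{c(i)} & 1\le j\le m,\ i\in N_j\\
x_{ij},\,y_j^c\in\{0,1\}.
\end{array}
$$

The case $p_i=w_i$, $K_j=2$ is the problem of [3]. Knapsacks with the same list form a *grade*, and $g$ is the number of grades. Knapsacks of one grade may have different capacities and limits. Without assignment restrictions, $g=1$. For a set $X$ of items, $w(X)$ and $p(X)$ denote its total weight and profit.

### 2.1 Rounding the Data

Fix $\varepsilon\le1/50$ with $1/\varepsilon$ an integer. In Sections 2–5, a *constant* is a number that depends only on $\varepsilon$ and $g$, and $O(\cdot)$ hides such constants.

Delete the items that fit nowhere, so that $\mathrm{OPT}\ge p_{\max}$. Replace $p_i$ by $\lfloor np_i/(\varepsilon p_{\max})\rfloor$ and delete items of profit zero. After rescaling, this loses at most $\varepsilon\,\mathrm{OPT}$. Let

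$$\Lambda=\{\lceil(1+\varepsilon)^a\rceil: a=0,1,\dots\}\cap[1,n^2/\varepsilon].$$

Rounding an integer in $[1,n^2/\varepsilon]$ down to $\Lambda$ divides it by at most $1+\varepsilon$. Since $\lceil t\rceil\le 2t$ for $t\ge1$, we also have, for $0<x\le y$,

$$\sum_{\pi\in\Lambda,\ \pi\le x}\pi\le 3x/\varepsilon,\qquad |\Lambda\cap[x,y]|\le1+\log_{1+\varepsilon}(2y/x). \tag{1}$$

Round all profits and color limits down to $\Lambda$. Each of these two steps loses a factor of at most $1+\varepsilon$. For the limits, this follows by keeping the most profitable colors in each knapsack. The three steps together lose at most a fraction $3\varepsilon$.

From now on we work with the rounded instance. Its optimum $P$ is an integer at most $n^2/\varepsilon$. We try all values, so we may assume that $P$ is known.

**Definition:** A *piece* of grade $\gamma$ is a nonempty set $X$ of items of one color, all admissible for $\gamma$. Its *nominal profit* $\pi$ is $p(X)$ rounded down to $\Lambda$, and its *label* is $\ell=(\gamma,\pi)$.

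Thus $\pi\le p(X)\le(1+\varepsilon)\pi$. We write $\pi_\ell$ for the nominal profit of label $\ell$. A solution places at most $K_j$ pieces in knapsack $j$. Table 1 lists the parameters.

| Symbol | Value | Role |
|---|---|---|
| $L$ | $g\lvert\Lambda\rvert=O(\log n)$ | number of labels |
| $h,\ q$ | $1/\varepsilon,\ (h+1)/\varepsilon$ | unit cells per frame, groups per cell |
| $\eta$ | $\varepsilon^3/g$ | precision within a color |
| $\delta$ | $\varepsilon^4/(12gq^{h+2})$ | threshold for prominent frames |
| $v$ | $\varepsilon^2\delta P/L$ | threshold for core knapsacks |
| $u$ | $\varepsilon^2v$ | threshold for big colors |

Table 1: Parameters

Note that $Lu\le Lv\le\varepsilon P$ and $P/u=O(L)$.

### 2.2 Guesses and Basic Solutions

A *guess* is a list of $O(L)$ nonnegative integers whose sum is $O(L)$. There are $2^{O(L)}=n^{O(1)}$ such lists. The algorithm makes a constant number of guesses, tries all possibilities, and returns the best feasible solution found. A run is abandoned if it violates one of the bounds proved below. The analysis follows the run in which all guesses are correct.

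We use the following standard form of the Shapley–Folkman argument three times.

**Lemma 2.1** *Suppose that each of several objects is distributed over finitely many options, with nonnegative fractions summing to one, and that the fractions satisfy $D$ further linear equations or inequalities. Then we can find in polynomial time a distribution satisfying the same conditions in which at most $D$ objects use more than one option.*

**Proof:** With $k$ objects, a vertex of the feasible region has at most $k+D$ positive coordinates. Every object needs at least one. □

## 3 The Structure of Near-Optimal Solutions

### 3.1 Color Budgets

We cannot guess the profit that each color contributes. We can, however, find upper bounds on these profits whose sum is $O(P)$.

**Lemma 3.1** *With one guess, we can compute budgets $B_c\ge0$ such that*

$$\sum_cB_c\le4P/\varepsilon^2 \tag{2}$$

*and some solution of value at least $(1-3\varepsilon)P$ collects at most $B_c$ from each color $c$.*

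**Proof:** Fix an optimal solution $S^*$, and let $n_\ell$ be the number of its pieces with label $\ell$. Initially all items are unmarked. We process the labels one after another.

An *extraction* for $\ell=(\gamma,\pi)$ finds a lightest set $Y$ of unmarked items of one color, admissible for $\gamma$, with
$$(1-\varepsilon)\pi\le p(Y)\le(1+\varepsilon)\pi.$$
It then marks the items of $Y$. This takes polynomial time, by dynamic programming over profits. Call $Y$ *fresh* if the items of $Y$ used by $S^*$ have total profit at most $\varepsilon\pi$.

Extractions for $\ell$ are made in rounds of $b_\ell=\lceil P/(L\pi)\rceil$. We stop when no candidate set exists, or after the first round by which $n_\ell$ fresh sets have been found. No round is made if $n_\ell=0$. To carry this out, the algorithm needs only the numbers $t_\ell$ of rounds.

Let $f_\ell$ be the number of sets extracted for $\ell$ that are not fresh. All extracted sets are disjoint, so $\sum\pi_\ell f_\ell\le P/\varepsilon$. Also $\sum\pi_\ell n_\ell\le P$. Since $(t_\ell-1)b_\ell\le n_\ell+f_\ell$, we get $\sum t_\ell\le L(2+1/\varepsilon)$. Hence $(t_\ell)$ is a guess. At most $n_\ell+f_\ell+b_\ell-1$ sets are extracted for $\ell$, so the total marked profit is at most
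$$(1+\varepsilon)(P+P/\varepsilon+P)\le2P/\varepsilon.$$

Consider a piece $X$ of $S^*$, with label $\ell$, whose marked items at the end have profit less than $\varepsilon\pi_\ell$. Its unmarked part was a candidate throughout the processing of $\ell$. Therefore at least $n_\ell$ fresh sets were extracted for $\ell$, and each weighs at most $w(X)$. Replace $X$ by one of them, omitting the items used by $S^*$. Use different fresh sets for different pieces. The replacement has profit at least $(1-2\varepsilon)\pi_\ell\ge(1-3\varepsilon)p(X)$, and feasibility is preserved.

In the new solution, at least a fraction $\varepsilon/2$ of the profit of every piece is marked. So we may take $B_c$ to be $2/\varepsilon$ times the marked profit of color $c$. □

Delete every item whose profit exceeds the budget of its color. In particular, colors with budget zero disappear.

### 3.2 The Core

**Lemma 3.2** *With one further guess, we can compute a set $T$ of at most $P/(\varepsilon v)=O(L)$ knapsacks such that some solution of value at least $(1-4\varepsilon)P$ respects the budgets and has profit at most $v$ in every knapsack outside $T$.*

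**Proof:** Start from the solution of Lemma 3.1. Divide the knapsacks into at most $L$ families according to grade and color limit. For each family, guess the number $t$ of its knapsacks with profit above $v$. These numbers sum to at most $P/v$. Put into $T$ the $t/\varepsilon$ knapsacks of the family with the largest capacities, or the whole family if it has fewer members.

Suppose that $t'\ge1$ knapsacks of the family with profit above $v$ lie outside $T$. Empty the $t'$ least profitable of the $t/\varepsilon$ chosen knapsacks, and move the contents of those $t'$ outside knapsacks into them. Since $t'\le t$, this loses at most a fraction $\varepsilon$ of the family's profit. □

We call $T$ the *core*. Note that $|T|u\le\varepsilon P$.

### 3.3 Short Lists of Weights

The next lemma reduces the possible weights of a set of low-profit items to a constant number of values. It does so without disturbing the other items in use.

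**Lemma 3.3** *Let $B>0$ and let $A$ be a set of items, each of profit at most $\eta B$. We can compute a constant-size list of numbers with the following property. For all disjoint $X,R\subseteq A$ with $p(X)+p(R)\le B$, there are a set $Z\subseteq A\setminus R$ and a number $V$ in the list such that*

$$w(Z)\le V\le w(X),\qquad p(X)-3\eta B\le p(Z)\le p(X).$$

**Proof:** Arrange the items along $[0,p(A)]$ in nondecreasing order of $w_i/p_i$, giving item $i$ an interval of length $p_i$. Let $\rho(t)$ be this ratio at the point $t$, so that $\rho$ is nondecreasing. The list consists of $0$ and the numbers $b\eta B\,\rho(a\eta B)$, for integers $0\le a,b\le1/\eta$ with $a\eta B\le p(A)$.

If $p(X)\le2\eta B$, take $Z=\emptyset$ and $V=0$. Otherwise, let $F$ be the leftmost set of length $p(X)$ that avoids the intervals of $R$. Then $F\subseteq[0,B]$ and $\int_F\rho\le w(X)$. Split $F$, from left to right, into $F_1,F_2,F_3$ of lengths $p(X)-2\eta B$, $\eta B$ and $\eta B$.

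The set $F_2$ spans an interval of length at least $\eta B$, so some point $t=a\eta B$ lies between $F_1$ and $F_3$. Therefore

$$\int_{F_1}\rho\le B\rho(t),\qquad \int_{F_3}\rho\ge\eta B\rho(t).$$

Let $V$ be $\int_{F_1}\rho$ rounded up to a multiple of $\eta B\rho(t)$. The first inequality shows that $V$ is in the list, and the second shows that $V\le w(X)$. Let $Z$ consist of the items lying wholly in $F_1$. At most one item lies partly in $F_1$, so $p(Z)\ge p(X)-3\eta B$. □

### 3.4 Layouts of the Core

Call color $c$ *big* if $B_c>u$, and *small* otherwise. By (2), there are $O(L)$ big colors. An item of color $c$ is *major* if its profit exceeds $\eta\min\{B_c,u\}$, and *minor* otherwise.

**Definition:** A *layout* places three kinds of objects in the core knapsacks.

- A set $H$ of items, each in a knapsack for which it is admissible.
- *Reservations*, each having a big color $c$, a grade $\gamma$ and a size. There are at most $\lceil B_c/u\rceil$ for each pair $(c,\gamma)$.
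- *Slots*, each having a size and a label $(\gamma,\pi)$ with $\pi\le v$.

Reservations and slots lie in knapsacks of their own grade. In knapsack $j$, the weights and sizes sum to at most $W_j$. The number of slots, plus the number of distinct colors among the items and reservations, is at most $K_j$.

A slot is room for one piece whose color is not yet decided.

**Definition:** A *completion* of a layout consists of the following.

1. Each reservation receives fractions of minor items of its color, admissible for its grade, with total weight at most its size.
2. Each slot receives at most one piece, with the same label and with weight at most its size.
3. Each knapsack $j\notin T$ receives at most $K_j$ pieces of its grade, with total weight at most $W_j$ and total nominal profit at most $v$.

Items of $H$ are not used, and every other item is used to an extent of at most one. The *contribution* of color $c$ is its profit in reservations plus the nominal profit of its pieces, and it must be at most $B_c$. The *value* of the completion is $p(H)$ plus all contributions.

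**Theorem 3.4** *With a constant number of further guesses, we can compute in polynomial time a layout that has a completion of value at least $(1-27\varepsilon)P$.*

**Proof:** We modify the solution of Lemma 3.2 inside the core only. The *share* $(c,\gamma)$ is the set of items of color $c$ in the core knapsacks of grade $\gamma$. It is big or small according to its color. No step below increases the profit collected from any color.

*Step 1: Gathering small shares.* Regard each nonempty small share as an object, distributed over the knapsacks that it occupies in proportion to its weight in them. Apply Lemma 2.1 with the $|T|$ capacity constraints, and discard the shares that remain split. This loses at most $|T|u\le\varepsilon P$, and no knapsack gains a color. Every small share now lies in one knapsack.

*Step 2: Major items.* Fix an ordering of all items by nondecreasing weight. Suppose that a major item in a core knapsack can be exchanged for an earlier, unused, admissible item of the same color and profit. Make this exchange, and repeat as long as possible.

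Let $n(c,\pi)$ be the number of items of color $c$ and profit $\pi$ in the solution. A major item of profit $\pi$ in share $(c,\gamma)$ is now among the first $n(c,\pi)$ items of that color and profit that are admissible for $\gamma$.

If $c$ is small, then $\pi\in(\eta B_c,B_c]$. By (1) there are a constant number of such values $\pi$, and $n(c,\pi)\le1/\eta$. So the major items of the share lie in a known pool of constant size.

If $c$ is big, then $\pi\in(\eta u,B_c]$, which leaves $O(B_c/u)$ values. Over all big colors there are $O(L)$ pairs $(c,\pi)$, and their numbers $n(c,\pi)$ sum to at most $P/(\eta u)=O(L)$. Guess these numbers. This gives a pool of $O(L)$ items. From it, guess the set $H$ of major items in big shares.

*Step 3: Minor items.* Apply Lemma 3.3 to the shares $(c,\gamma)$ one at a time. Take $B=B_c$, and let $A$ be the set of minor items of color $c$ admissible for $\gamma$. Let $X$ be the minor items of the share, and let $R$ be the other items of $A$ currently in use. Replace $X$ by the set $Z$ from the lemma, and let $V$ be the accompanying number.

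For each big share, guess $V$. If $V>0$, create $k_c=\lceil B_c/u\rceil$ reservations of size $V/k_c$. Each holds a fraction $1/k_c$ of every item of $Z$, and so carries profit at most $u$. Distribute each reservation fractionally over the knapsacks that held $X$, in proportion to the weight of $X$ in them. This fits because $V\le w(X)$. There are $O(L)$ reservations in all.

For each small share, define its *size* as $V$ plus the weight of its major items. The size is at least the new weight of the share and at most its old weight. By Step 2, it belongs to a known list $\mathcal S(c,\gamma)$ of constant length. Discard the share if its profit is now below $\eta B_c$. Otherwise, it is a piece with nominal profit in $[\eta B_c/2,B_c]$.

This step loses at most $4\eta g\sum_cB_c\le16\varepsilon P$. From now on, we count the small shares and the pieces outside the core at their nominal profits. This loses at most a further $\varepsilon P$.

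*Step 4: Batches of slots.* For each label $\ell=(\gamma,\pi)$ with $\pi\le u$, form a sequence $\Sigma_\ell$ as follows. For every small color $c$ with $\pi\in[\eta B_c/2,B_c]$, include one entry for each member of $\mathcal S(c,\gamma)$. Sort the entries in nonincreasing order. Each small color supplies a constant number of entries over all labels, so
$$\sum_\ell\pi_\ell|\Sigma_\ell|=O\Big(\sum_cB_c\Big)=O(P).$$
Put $d_\ell=\lfloor u/\pi_\ell\rfloor\ge u/(2\pi_\ell)$, and call every $d_\ell$-th entry of $\Sigma_\ell$ a *marker*. The total number of markers is $O(P/u)=O(L)$.

The sizes of the small shares with label $\ell$ correspond to distinct entries of $\Sigma_\ell$. In that order, cut these shares into runs $R_1,\dots,R_t$ of $d_\ell$ shares each, followed by a shorter remainder. The stretch of $\Sigma_\ell$ from the first to the last entry of $R_a$ has at least $d_\ell$ entries, so it contains a marker $\sigma_a$. These markers are distinct entries.

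For $2\le a\le t-1$, create a *batch* of $d_\ell$ slots with label $\ell$ and size $\sigma_a$. Put these slots in the places of the shares of $R_{a-1}$, whose sizes are at least $\sigma_a$. Fill them with the shares of $R_{a+1}$, whose sizes are at most $\sigma_a$. Discard $R_1$, $R_2$ and the remainder.

The loss is at most $3u$ per label, and at most $3\varepsilon P$ in all. The batches are determined by a subset of the markers, which we guess.

*Step 5: Placing the objects.* Keep $H$ in place. Every reservation and every batch is now distributed fractionally over the core, and each carries profit at most $u$. Apply Lemma 2.1 to these objects. A reservation may use only knapsacks that held its color. Impose two constraints for each core knapsack: its capacity, and that its number of slots be at most the number of small shares it held after Step 1.

Discard the at most $2|T|$ objects that remain split, at a loss of at most $2\varepsilon P$. The rest form a layout. Their contents, together with the pieces outside the core, form a completion. The total loss is at most
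$$(4+1+16+1+3+2)\varepsilon P=27\varepsilon P.$$

It remains to compute a layout. Guess which reservations and batches survive. Together with the items of $H$, they are $O(L)$ known objects, and we can test whether a subset of them may be placed in a given knapsack. For $k=1,\dots,|T|$, compute all subsets that can be placed in the first $k$ core knapsacks. This dynamic program makes $|T|\,3^{O(L)}=n^{O(1)}$ tests and finds a placement of all the objects. A completion does not depend on where the objects are placed, so any placement will do. □

## 4 A Linear Program for the Completion

Fix the layout of Theorem 3.4. In this section and the next, all labels have nominal profit at most $v$.

### 4.1 The Choices of a Color

A *frame* has a label $(\gamma,\pi)$, a *bulk cell* of size $a_0$, and $h$ *unit cells* of sizes $a_1,\dots,a_h$. The number $a_0$ is zero or a power of $1+\varepsilon$ between $1$ and the total item weight. Each of $a_1,\dots,a_h$ is zero or the weight of an item. The *size* of the frame is $a_0+\dots+a_h$. There are polynomially many frames. Let $\mathcal S$ be the set of their sizes.

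A color *fills an amount* $y\ge0$ of this frame by choosing nonnegative vectors $x^0,\dots,x^h$, indexed by its items admissible for $\gamma$, such that

$$
\begin{array}{ll}
x^0_i=0\text{ if }p_i>\varepsilon\pi, & \sum_iw_ix^0_i\le a_0y,\\
x^t_i=0\text{ if }w_i>a_t, & \sum_ix^t_i\le y\qquad(1\le t\le h),\\
\sum_{t=0}^h\sum_ip_ix^t_i=(1-\varepsilon)\pi y.
\end{array} \tag{3}
$$

The nominal profit of this amount is $\pi y$.

**Lemma 4.1** *Using each of its items at most once, a piece $X$ can fill one unit of a frame with the same label and with size at most $w(X)$.*

**Proof:** Since $p(X)\le(1+\varepsilon)\pi$, at most $h$ items of $X$ have profit above $\varepsilon\pi$. Give each of them a unit cell of its own weight. Let $a_0$ be the weight of the other items rounded down to a power of $1+\varepsilon$, or zero if there are none. Put a fraction $1/(1+\varepsilon)$ of each of these other items in the bulk cell. The resulting profit is at least $(1-\varepsilon)\pi$. Scale down to obtain equality. □

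A frame is *prominent* for color $c$ if $\pi>\delta B_c$. A *skeleton* of $c$ is a multiset of prominent frames with total nominal profit at most $B_c$. It has fewer than $1/\delta$ members, so there are polynomially many skeletons. Since $\pi\le v$ for all frames,

$$\text{a color with more than one skeleton has }B_c<v/\delta. \tag{4}$$

For a skeleton $\sigma$, let $Q(c,\sigma)$ be the polytope of all ways for color $c$ to fill frames and its reservations, subject to the following conditions.

- The amounts of prominent frames are their multiplicities in $\sigma$. The other amounts are arbitrary nonnegative reals.
- No item of $H$ is used, and every other item is used to an extent of at most one.
- The nominal profit of the frames plus the profit in the reservations is at most $B_c$.

Each $Q(c,\sigma)$ has a description of polynomial size. So does the convex hull $Q_c$ of their union [1]: take one copy of the variables for each skeleton, and multiply its right-hand sides by a coefficient $\lambda_\sigma\ge0$, where $\sum_\sigma\lambda_\sigma=1$.

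### 4.2 The Choices of a Knapsack

For $j\notin T$, consider multisets of slots of the grade of $j$, with sizes in $\mathcal S$. Such a multiset is *feasible* if it has at most $K_j$ slots, total size at most $W_j$ and total nominal profit at most $v$. The *kind* of a slot is its label together with its size. A *plan* is a feasible multiset with at most $h+3$ distinct kinds. There are polynomially many plans.

**Lemma 4.2** *For every feasible multiset, some convex combination of plans contains no more of any kind than the multiset does, and has at least $1-3\varepsilon$ times its nominal profit.*

**Proof:** We may assume that the multiset has more than $h$ slots. Keep the $h$ slots of largest nominal profit. Each of the others has at most a fraction $\varepsilon$ of the total nominal profit.

Let $z$ be the multiplicity vector of these other slots. Consider the nonnegative vectors, supported on the same kinds, that have the same count, total size and nominal profit as $z$. They form a polytope whose vertices have at most three positive coordinates. Write $z$ as a convex combination of vertices. Round each vertex down and add the $h$ kept slots. This gives plans, and rounding a vertex loses at most three slots. □

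### 4.3 The Linking Constraints

The linear program chooses a point of $Q_c$ for every color and a convex combination of plans for every knapsack outside the core. For a label $\ell$ and $s\in\mathcal S\cup\{\infty\}$, define two affine functions of these choices.

- $F_\ell(s)$ is the total amount of frames with label $\ell$ and size less than $s$.
- $S_\ell(s)$ is the total amount of slots with label $\ell$ and size at least $s$, counting both the layout and the plans.

Let $R$ be the total profit in reservations. The program is

$$(LP)\qquad\text{Max}\quad R+\sum_\ell\pi_\ell Y_\ell\qquad\text{subject to}\quad 0\le Y_\ell\le F_\ell(s)+S_\ell(s)\quad\text{for all }\ell,s.$$

It has polynomial size. Denote its optimum by $\Phi$.

**Lemma 4.3** $p(H)+\Phi\ge(1-30\varepsilon)P$.

**Proof:** Take the completion of Theorem 3.4 and turn its pieces into frames by Lemma 4.1. This gives a point of each $Q_c$. The frames in a knapsack outside the core define a feasible multiset of slots, to which we apply Lemma 4.2.

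We can now match frames fractionally to slots of the same label and at least the same size, so that at least a fraction $1-3\varepsilon$ of their nominal profit is matched. Let $Y_\ell$ be the matched amount for label $\ell$. For every $s$, a matched pair has either a frame of size less than $s$ or a slot of size at least $s$. Hence the constraints hold, and $p(H)+\Phi\ge(1-3\varepsilon)(1-27\varepsilon)P$. □

## 5 Rounding a Fractional Solution

We round in three stages: first the skeletons and plans, then the amounts of frames, and finally the items. Whenever an amount of a frame is divided or reduced, its contents are divided or reduced in proportion. The extent to which an item is used never exceeds one, and items of $H$ are never used.

**Lemma 5.1** *In polynomial time we can choose one plan for every knapsack outside the core, and filled frames and reservations for every color, such that:*

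1. *Each color fills an integer amount of each of its prominent frames.*
2. *For every label and every $s\in\mathcal S$, the amount of frames of size at least $s$ is at most the number of slots of size at least $s$.*
3. *The total nominal profit $A$ of the frames and the profit $R$ in reservations satisfy $A+R\ge(1-\varepsilon)\Phi-4\varepsilon P$.*

**Proof:** Solve $(LP)$. The point chosen for color $c$ is a convex combination of at most one point from each $Q(c,\sigma)$. Fix these points as the options of color $c$. The options of a knapsack are its plans. We apply Lemma 2.1 to the colors and knapsacks, preserving $R$ and a few further quantities for each label.

Consider a label with $Y=Y_\ell>0$, and omit the subscript. As $F$ is nondecreasing, the set $\mathcal S\cup\{\infty\}$ is partitioned into the intervals

$$\{s: e\varepsilon Y\le F(s)<(e+1)\varepsilon Y\}\quad(0\le e<1/\varepsilon)\qquad\text{and}\qquad\{s:F(s)\ge Y\}.$$

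For each nonempty interval, with smallest member $\alpha$ and largest member $\beta$, preserve the value of $F(\alpha)+S(\beta)$. This value is at least $(1-\varepsilon)Y$. Indeed, for the last interval $F(\alpha)\ge Y$. For the others, $F(\alpha)\ge F(\beta)-\varepsilon Y$ and $F(\beta)+S(\beta)\ge Y$.

Let $F'$ and $S'$ be the functions after Lemma 2.1 has been applied. For $\alpha\le s\le\beta$, monotonicity gives

$$F'(s)+S'(s)\ge F'(\alpha)+S'(\beta)\ge(1-\varepsilon)Y.$$

Write $M_\ell=\min_s\,(F'_\ell(s)+S'_\ell(s))$. We have shown that $R+\sum\pi_\ell M_\ell\ge(1-\varepsilon)\Phi$.

At most $L(1/\varepsilon+1)+1\le3L/\varepsilon$ quantities were preserved, so at most that many colors and knapsacks use more than one option. Remove all frames and reservation contents of these colors, and give these knapsacks the empty plan. Update $F'$, $S'$, $M_\ell$ and $R$ accordingly. Each $M_\ell$ falls by at most the amount of frames and slots of label $\ell$ removed. By (4) and the definition of a plan, each color or knapsack removed therefore lowers $R+\sum\pi_\ell M_\ell$ by at most $v/\delta$. The total loss is at most $3Lv/(\varepsilon\delta)=3\varepsilon P$.

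For each label, keep frames in nondecreasing order of size until the amount kept is $M_\ell$. This is possible because $M_\ell\le F'_\ell(\infty)$. The amount kept with size at least $s$ is
$$\max\{0,M_\ell-F'_\ell(s)\}\le S'_\ell(s),$$
which proves statement 2. At most one copy of a prominent frame per label is kept only in part. Discard it, at a total loss of at most $Lv\le\varepsilon P$. □

The next lemma explains why a color with a large budget needs no skeleton.

**Lemma 5.2** *In polynomial time we can make all amounts of frames integral, preserving statement 2 of Lemma 5.1 and the first two lines of (3). Afterwards, the frames have total nominal profit at most $A$ and contain actual profit at least $(1-2\varepsilon)A-\varepsilon P$.*

**Proof:** By (3), the frames initially contain actual profit $(1-\varepsilon)A$. Fix a color $c$ and a label with $\pi\le\delta B_c$. Let $y>0$ be the total amount of frames with this label filled by $c$.

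For each $t\in\{0,\dots,h\}$, sort these frames by nonincreasing $a_t$ and cut them into groups $G_{t,1},\dots,G_{t,q}$ of amount $y/q$ each, dividing frames where necessary. Let $\alpha_{t,e}$ be the smallest value of $a_t$ in $G_{t,e}$. The *type* of a frame is the vector $(e_0,\dots,e_h)$ of the indices of the groups that contain it. Reduce its cell sizes to $\alpha_{0,e_0},\dots,\alpha_{h,e_h}$.

For each $t$, discard the contents of cell $t$ in $G_{t,1}$. For $e<q$, spread the old contents of cell $t$ in $G_{t,e+1}$ evenly over cell $t$ in $G_{t,e}$. They fit, because the two groups have the same amount and the old cells had size at most $\alpha_{t,e}$. A cell holds profit at most $\pi$ per unit amount, so the loss is at most $(h+1)\pi y/q=\varepsilon\pi y$. Over all colors and labels, this is at most $\varepsilon A$.

Frames of the same type now have the same cell sizes and the same contents per unit amount. Round the total amount of each type down to an integer. There are $q^{h+1}$ types, and one unit of any type holds profit at most $(h+1)\pi\le q\pi$. By (1) and (2), the loss over all colors and labels is at most

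$$\sum_c g\,q^{h+2}\,\frac{3\delta B_c}{\varepsilon}\le\frac{12g\,q^{h+2}\delta P}{\varepsilon^3}=\varepsilon P.$$

We have only reduced the sizes and amounts of frames, so statement 2 still holds. □

**Theorem 5.3** *For every fixed $g$ and every fixed $\varepsilon>0$, a deterministic polynomial time algorithm finds a solution of value at least $(1-\varepsilon)\mathrm{OPT}$ for every instance of MKCP with at most $g$ grades. The numbers of colors and knapsacks, the profits, the weights, the capacities and the color limits are all part of the input.*

**Proof:** Apply Theorem 3.4 and Lemmas 5.1 and 5.2. Treat each unit of a frame as a separate frame. For each label, sort the frames and the slots by nonincreasing size, and put the $k$-th frame in the $k$-th slot. By statement 2 of Lemma 5.1, every frame fits.

Any integral filling of the cells and reservations that respects their sizes, colors and grades now gives, together with $H$, a feasible solution. We obtain one by the method of [19].

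In each bulk cell and each reservation, sort the fractional contents by nonincreasing item weight. Cut them into consecutive *portions*, each containing one unit of items in total, except that the last may contain less. The contents form a fractional matching between the items on one side and the portions and unit cells on the other. Find an integral matching of at least the same profit on the same edges. Then discard the item matched to the first portion of each bulk cell and reservation.

An item matched to a later portion weighs no more than the total fractional weight of the preceding portion. Hence the remaining items fit.

We have discarded at most $\varepsilon\pi$ per frame and at most $\eta u$ per reservation. There are at most $2g\sum_cB_c/u$ reservations, so the loss is at most $\varepsilon A+8\varepsilon P$. By Lemmas 5.1 and 4.3, the final profit is at least

$$p(H)+(1-3\varepsilon)(A+R)-9\varepsilon P\ \ge\ (1-4\varepsilon)(p(H)+\Phi)-13\varepsilon P\ \ge\ (1-47\varepsilon)P.$$

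With the loss in Section 2.1, the ratio is at least $1-50\varepsilon$. Running the algorithm with a sufficiently small parameter proves the theorem. □

## 6 Extension to Width and Thickness Restrictions

In the steel application, each slab has a quality, a width and a thickness. Suppose that an order accepts exactly those slabs whose quality reaches its requirement and whose width and thickness lie in given ranges. Number the distinct slab widths consecutively in increasing order, and likewise the thicknesses. The instance has *tolerance* $\tau$ if every range contains at most $\tau$ of these values. The number of grades may be unbounded even when $\tau$ is small.

**Theorem 6.1** *For any fixed tolerance and any fixed number of quality levels, MKCP with these restrictions has a PTAS.*

**Proof:** We use the shifting method of [12]. Slabs are points of the integer grid, and each order accepts a rectangle with at most $\tau$ points on a side. Partition the grid into squares with $\tau/\varepsilon$ points on a side, and delete the orders whose rectangles meet more than one square.

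A given order is deleted for at most a fraction $2\varepsilon$ of the $(\tau/\varepsilon)^2$ translates of the partition. So some translate retains value at least $(1-2\varepsilon)\mathrm{OPT}$. Each color constraint concerns a single knapsack, so the squares give independent instances. With $r$ quality levels, each has at most $r(\tau/\varepsilon)^2$ grades. Apply Theorem 5.3 to every square of every translate, and keep the best translate. □

## 7 Limits on Approximation

### 7.1 The Dependence on the Accuracy

We use the Gap Exponential Time Hypothesis (Gap-ETH) [4][16] in its bounded occurrence form, which follows from the usual form by the linear-size reduction of [17]. It asserts that there are constants $\beta,\kappa>0$ and $d$ with the following property. Given a 3-CNF formula with $k$ clauses, in which each variable occurs at most $d$ times, no algorithm running in time $O(2^{\beta k})$ can distinguish whether the formula is satisfiable or every assignment falsifies at least $\kappa k$ clauses.

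**Theorem 7.1** *Under Gap-ETH, MKCP with arbitrary profits has no approximation scheme with running time $f(\varepsilon)|I|^{o(1/\varepsilon)}$, for any function $f$. This holds even with no assignment restrictions and $K_j=2$ for all $j$.*

**Proof:** By taking two disjoint copies of the formula, we may assume that $k$ is even. Form the usual graph on literal occurrences, joining two occurrences if they are in the same clause or are complementary. Its maximum degree is at most $\Delta=d+2$. Number its edges $1,\dots,E$, where $E=O(k)$.

If the formula is satisfiable, the graph has an independent set of size $k$. In the other case, every independent set has at most $(1-\kappa)k$ vertices. So every vertex set $A$, spanning $e(A)$ edges, satisfies

$$k-|A|+e(A)\ge\kappa k. \tag{5}$$

Fix an integer $r\ge1$. Put $n_1=r$ and $n_{e+1}=\lceil(1+1/r)n_e\rceil$. Then $n_{e+1}\le(1+2/r)n_e$, and so $n_e\le r\exp(2E/r)$ for $e\le E$. The colors are the vertices, and the instance is as follows.

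- For each edge $e$, there are $n_e$ knapsacks of capacity $2E-e$.
- For each edge $e$ and each of its ends $c$, there are $n_e$ items of color $c$, weight $2E-e$ and profit $1/n_e$.
- Each color $c$ has one more item, of weight $2E$ and profit $\Delta+1-\deg(c)$. Every color thus has total profit $\Delta+1$.
- There are $k/2$ *large* knapsacks, each with capacity equal to the total item weight.

The profits can be scaled to integers with polynomially many bits. A knapsack of edge $e$ holds at most one item, and that item belongs to an edge $e'\ge e$.

Suppose that $A$ is an independent set of size $k$. Put all items with colors in $A$ into the large knapsacks. Fill the knapsacks of each edge with the items of an end outside $A$. The value is $Z=(\Delta+1)k+E$.

Now suppose that (5) holds. Take any solution, and let $A$ be the set of colors in its large knapsacks, so that $|A|\le k$. We may assume that all items of these colors are in the large knapsacks. The knapsacks of any edge collect at most $1$ in total. If both ends of $e$ are in $A$, they can hold only items of later edges, and so collect at most $n_e/n_{e+1}\le1-1/(r+1)$. The value is therefore at most

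$$(\Delta+1)|A|+E-\frac{e(A)}{r+1}\le Z-\frac{\kappa k}{r+1}.$$

Since $Z=O(k)$, an approximation with $\varepsilon=\Theta(1/r)$ distinguishes the two cases. The instance has length $2^{O(k/r)}k^{O(1)}$, where the constants in the exponents do not depend on $r$. For a sufficiently large fixed $r$, the assumed scheme would run in time $O(2^{\beta k})$. □

Since the problem without colors has an EPTAS [13], under Gap-ETH a limit of two colors per knapsack makes approximation strictly harder.

### 7.2 Unboundedly Many Quality Levels

Restrictions based on quality alone give nested lists. These are already enough to exclude a scheme.

**Theorem 7.2** *There is a constant $\varepsilon_0>0$ such that approximating MKCP within a factor $1-\varepsilon_0$ is NP-hard, even if $p_i=w_i$ for all $i$, $K_j=2$ for all $j$, and $N_1\subseteq N_2\subseteq\dots\subseteq N_m$.*

**Proof:** Consider formulas with $k$ clauses, each on three distinct variables, in which every variable occurs five times. For some $\kappa>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $\kappa k$ clauses [8].

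Put $U=2k$ and $V_j=200U-j$. Clause $j$ becomes knapsack $j$, with capacity $3000U+V_j$. There are three kinds of items.

- There are $k$ *blockers* of weight $3000U$, each with its own color and admissible everywhere.
- For each variable $x$ and each pair consisting of a positive and a negative occurrence of $x$, there is a *conflict item* of color $x$, admissible everywhere. There are at most six such pairs for $x$. Give their items distinct weights from $\{U,2U,4U,\dots,32U\}$. Let $A(x,j)$ be the set of those whose pair includes the occurrence in clause $j$.
- For each occurrence of $x$ in a clause $j$, there is an *occurrence item* $b(x,j)$ of color $x$ and weight $V_j-w(A(x,j))$. It is admissible for knapsacks $j,j+1,\dots,k$.

The lists are nested. For $j\ne j'$, the sets $A(x,j)$ and $A(x,j')$ intersect exactly when the two occurrences have opposite signs.

If the formula is satisfiable, fix a satisfying assignment and choose in each clause $j$ a variable $x$ whose literal is true. A blocker, $b(x,j)$ and $A(x,j)$ fill knapsack $j$ exactly. These sets can be taken disjoint, so the optimum equals the total capacity.

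Conversely, call a knapsack *full* if its unused capacity is less than $k$. The items of one variable weigh at most $1063U$ in total. So a full knapsack $j$ contains exactly one blocker, and its other items have a single color $x$. The conflict items of $x$ weigh at most $63U$ together, and each occurrence item weighs at least $136U$. Hence the knapsack contains exactly one occurrence item $b(x,j')$, with $j'\le j$, and some set $A$ of conflict items. Its unused capacity is

$$(j'-j)+w(A(x,j'))-w(A).$$

The first term lies in $(-k,0]$, and the rest is a multiple of $2k$. The sum lies in $[0,k)$ only if $j'=j$ and $w(A)=w(A(x,j))$. By uniqueness of binary representation, $A=A(x,j)$.

The full knapsacks therefore select consistent literals, and their clauses can be satisfied simultaneously. In the unsatisfiable case, at least $\kappa k$ knapsacks each leave at least $U/2$ unused. The total capacity is at most $3200Uk$, so any $\varepsilon_0<\kappa/6400$ will do. □

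The same construction shows that neither bound in Theorem 6.1 can be dropped unless P = NP, because nested lists can be expressed either by qualities or by ranges of widths.

## 8 Summary and Conclusions

We have given a deterministic PTAS for MKCP with any number of colors, arbitrary capacities and arbitrary color limits, for any fixed number of grades. It covers class-constrained multiple knapsack in full. It also covers the problem of [3] when the tolerances and the number of quality levels are bounded. For general profits, no efficient scheme exists under Gap-ETH. With unboundedly many quality levels, no scheme exists unless P = NP.

Two questions remain. (i) The exponent in our running time grows exponentially with a power of $1/\varepsilon$, so the scheme is not practical, while Theorem 7.1 gives only a linear lower bound on the exponent. What is the correct dependence? (ii) The proof of Theorem 7.1 uses profits that differ from the weights. Is there an EPTAS when profits equal weights and the number of grades is fixed?
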